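\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\sat}{\mathbf{sat}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\R}{\mathbb{R}}

\title{A Short Stability Proof for a Nonlinear Navigation Observer\\
Using IMU and Full-Rank Position Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of semi-global exponential stability for the
navigation observer of Berkane, Tayebi and de Marco, which estimates
position, velocity, acceleration, attitude and gyro bias. After a change of
variable in Rodrigues coordinates, convergence follows by adding three
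scalar differential inequalities. We keep the original assumptions on the
vehicle's motion. We also require the position output matrix to have full
column rank uniformly in time, and we choose the translational gain after
the attitude gain. Both requirements are used in the original proof, but
they are missing from the original statement. Counterexamples show that the
statement is false as printed, and that neither correction alone repairs
it. For a constant output matrix, the rank condition coincides with the
original observability hypothesis.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
The accelerometer of an Inertial Measurement Unit (IMU) carries attitude
information only if the acceleration is also known in the inertial frame.
On a manoeuvring vehicle this acceleration has to be estimated, and its
estimate depends in turn on the attitude. \citet{BTM} close this loop with
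a complementary filter of gain $k_1$ and a Riccati observer of gain
$\gamma$, driven by a position output $y=C_p(t)p$. Their main result,
Theorem~1, asserts semi-global exponential stability for large
gains.\footnote{All references to that paper are to its arXiv text.}
The mechanism is simple: a fast attitude loop makes its correction term
cancel the bias error, so that the integral action sees this error almost
directly. Our aim is a proof that follows this mechanism.

\subsection{Prior Works}
The attitude filter is that of \citet{Mahony}. \citet{Grip12} added a
parameter projection and obtained semi-global stability with gyro bias and
time-varying reference vectors. Feedback of an estimated acceleration is
studied by \citet{Roberts} and \citet{Grip13}, and a time-scaled Riccati
gain by \citet{Johansen}. More recent designs, which use different
observers, are reviewed by \citet{Tutorial}.

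The closest proofs are those of \citet{BT17}, \citet{BTM} and \citet{BT21}.
All three use a Lyapunov function containing a product of the bias error
and the attitude error. The derivative of this cross term is estimated with
several inequalities on $\SO$, and the gains are then tuned to make five
matrices positive definite. We know of no simpler proof for this observer.

Several of our ingredients are known. \citet{BT16} showed that the
bias-free complementary filter has linear error dynamics in the Rodrigues
vector; Lemma~\ref{lem:rod} is their identity, which we prove again. The
estimate of the translational error, and the idea of making its transient
too brief to disturb the attitude, come from \citet{BT17} and \citet{BTM}.
Subtracting a quasi-steady state is the standard device of singular
perturbation theory \citep{KKO}. The balance between feedback and bias is
also used, in a linearized setting, by \citet{Tereshkov}.

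\subsection{Contributions and Paper Organization}
Our main contribution is the proof in Appendix~\ref{app:main}. We replace
the attitude error by a variable $\eta$ that measures how far the attitude
correction is from cancelling the bias error. This variable contracts at a
rate proportional to $k_1$, even for large attitude errors. A weighted sum
of three norms is then a Lyapunov function, and the cross term, the
inequalities on $\SO$ and the five matrices all disappear.

We do not prove Theorem~1 of \citet{BTM} in its printed form, because that
form is false. We prove it with two corrections, both of which its original
proof already uses.
\begin{enumerate}
\item The printed hypothesis is uniform observability. The original proof
starts from bounds on the Riccati solution that are independent of
$\gamma$. We show that these bounds are \emph{equivalent} to the stronger
condition $C_p^\top(t)C_p(t)\ge\mu I_3$, which we therefore assume. Under
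uniform observability alone, convergence can fail for every choice of gains
(Proposition~\ref{prop:obs}).
\item The printed threshold for $\gamma$ does not depend on $k_1$, whereas
the one in the original proof does. This dependence cannot be removed, even
for $C_p=I_3$ (Proposition~\ref{prop:order}).
\end{enumerate}
With these corrections we obtain all the original conclusions. In addition,
the exponential estimate holds from time zero, with the explicit rate
$k_2/(2k_1)$, where $k_2$ is the bias gain.

Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the notation and
the model. Section~\ref{sec:main} presents the observer, the theorem and
the sensors that it covers. Section~\ref{sec:counter} gives the
counterexamples, which play no part in the stability proof, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
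We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$e_1,e_2,e_3$ for the canonical basis of $\R^3$, and $[u]_\times$ for the
matrix of $u\times(\cdot)$. For a unit vector $n$, let
$\Pi(n):=I_3-nn^\top$. If $R\in\SO$ is a rotation through the angle
$\theta\in[0,\pi]$, we set\footnote{The square root is absent from the
definition printed by \citet{BTM}, but this is the quantity used in their
proof.}
\[
|R|:=\tfrac12\sqrt{\tr(I_3-R)}=\sin(\theta/2)=\tfrac12\|I_3-R\|.
\]

Signals are measurable, solutions are locally absolutely continuous, and
differential relations hold almost everywhere. The norm of a solution $u$
has zero derivative at almost every time at which $u=0$. Hence an
inequality $\frac{d}{dt}\|u\|\le-a\|u\|+b$ with $b\ge0$ needs checking only
where $u\ne0$. A pair $(A,C(\cdot))$ with $A$ constant is \emph{uniformly
observable} if, for some $\delta>0$, the Gramian
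$\int_t^{t+\delta}e^{A^\top(\tau-t)}C^\top(\tau)C(\tau)e^{A(\tau-t)}d\tau$
is positive definite uniformly in $t\ge0$.

The saturation $\sat_\ell(u):=\min(1,\ell/\|u\|)u$ is the nearest-point map
onto the ball of radius $\ell$. Thus
\begin{equation}\label{eq:sat}
\|\sat_\ell(u)-a\|\le\min\{\|u-a\|,2\ell\}\qquad\text{if }\|a\|\le\ell .
\end{equation}
Given $c_5,\epsilon_b>0$, the parameter projection is
$\mathbf P(\hat b,u):=u$ if $\|\hat b\|<c_5$ or $\hat b^\top u\le0$, and
\[
\mathbf P(\hat b,u):=u-\min\Big\{1,\frac{\|\hat b\|-c_5}{\epsilon_b}\Big\}
\frac{\hat b\hat b^\top}{\|\hat b\|^2}\,u
\]
otherwise. We use its standard properties \citep{Krstic}. It is locally
Lipschitz, the equation $\dot{\hat b}=\mathbf P(\hat b,u)$ leaves the ball
$\|\hat b\|\le c_5+\epsilon_b$ forward invariant, and
\begin{equation}\label{eq:proj}
\|\mathbf P(\hat b,u)\|\le\|u\|,\qquad
(\hat b-b)^\top\mathbf P(\hat b,u)\le(\hat b-b)^\top u
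\quad\text{if }\|b\|\le c_5 .
\end{equation}

A rotation $\tilde R$ with unit axis $n$ and angle $\theta<\pi$ has the
Rodrigues vector $r:=\tan(\theta/2)n$. The classical formulas
\citep{Shuster} read
\begin{gather}
\tilde R=I_3+\frac{2}{1+\|r\|^2}\big([r]_\times+[r]_\times^2\big),
\qquad |\tilde R|=\frac{\|r\|}{\sqrt{1+\|r\|^2}},\label{eq:rod}\\
\dot{\tilde R}=[\Omega]_\times\tilde R\ \Longrightarrow\
\dot r=G(r)\Omega,\qquad
G(r):=\tfrac12\big(I_3-[r]_\times+rr^\top\big).\label{eq:kin}
\end{gather}

\begin{lemma}\label{lem:rod}
One has $\|G(r)^{-1}\|\le2$ and $G(r)(u\times\tilde Ru)=-[u]_\times^2r$ for
all $u\in\R^3$.
\end{lemma}
\begin{proof}
From $[r]_\times^2=rr^\top-\|r\|^2I_3$ we get
$G(r)^{-1}=2(I_3+[r]_\times)/(1+\|r\|^2)$, whose norm is
$2/\sqrt{1+\|r\|^2}$. Let $q:=-[u]_\times^2r=\|u\|^2r-(u^\top r)u$. Then
$u\times[r]_\times u=q$ and
$u\times[r]_\times^2u=(u^\top r)\,u\times r=r\times q$. By \eqref{eq:rod},
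$u\times\tilde Ru=G(r)^{-1}q$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
The position $p$, velocity $v$ and attitude $R$ of the vehicle obey
\begin{equation}\label{eq:plant}
\dot p=v,\qquad \dot v=ge_3+a_I,\qquad \dot R=R[\omega]_\times,
\end{equation}
where $g$ is the gravity constant, $a_I$ is the specific force in the
inertial frame and $\omega$ is the body angular velocity. The measurements
are
\[
\omega^y=\omega+b_\omega,\qquad a_B=R^\top a_I,\qquad
m_B=R^\top m_I,\qquad y=C_p(t)p .
\]
The gyro bias $b_\omega$ is constant and unknown, the magnetic field $m_I$
is constant and known, and $C_p(t)\in\R^{m\times3}$ is bounded and known.
With $x:=[p^\top,v^\top,a_I^\top]^\top\in\R^9$ we have
$\dot x=Ax+B_1ge_3+B_2\dot a_I$ and $y=C(t)x$, where
\[
A=\begin{bmatrix}0&I_3&0\\0&0&I_3\\0&0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\I_3\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\0\\I_3\end{bmatrix},\quad
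E=\begin{bmatrix}I_3&0&0\end{bmatrix},\quad C=C_pE.
\]
The first three assumptions below are those of \citet{BTM}. The fourth
replaces uniform observability of $(A,C(\cdot))$. The constants
$c_0,\dots,c_5$ and $\mu$ are positive.

\begin{assumption}\label{as:1}
$\|m_I\times a_I(t)\|\ge c_0$ for all $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:2}
$c_1\le\|a_I(t)\|\le c_2$ and $\|\dot a_I(t)\|\le c_3$ for all $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:3}
$\|\omega(t)\|\le c_4$ for all $t\ge0$, and $\|b_\omega\|\le c_5$.
\end{assumption}
\begin{assumption}\label{as:4}
$C_p^\top(t)C_p(t)\ge\mu I_3$ for almost all $t\ge0$.
\end{assumption}

\section{Main Results}\label{sec:main}

\subsection{The Observer}
The observer of \citet{BTM} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat x&=\hat z+B_2\hat Ra_B,\\
\dot{\hat z}&=A\hat x+B_1ge_3+K(y-C\hat x)-k_1B_2\hat R[\sigma]_\times a_B,\\
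\dot{\hat R}&=\hat R[\omega^y-\hat b+k_1\sigma]_\times,\qquad
\dot{\hat b}=\mathbf P(\hat b,-k_2\sigma),\\
\sigma&=\rho_1\,m_B\times\hat R^\top m_I
+\rho_2\,a_B\times\hat R^\top\sat_{\hat c_2}(B_2^\top\hat x),
\end{aligned}
\end{equation}
with $\hat R(0)\in\SO$ and $\|\hat b(0)\|\le c_5+\epsilon_b$. Here
$k_1,k_2,\rho_1,\rho_2>0$ and $\hat c_2>c_2$. The translational gain is
$K=L_\gamma PC^\top Q$, where $\gamma\ge1$,
$L_\gamma=\mathrm{blockdiag}(\gamma I_3,\gamma^2I_3,\gamma^3I_3)$ and
\begin{equation}\label{eq:ric}
\gamma^{-1}\dot P=AP+PA^\top-PSP+V,\qquad S:=C^\top QC,\qquad P(0)>0 .
\end{equation}
The weights $Q(t)$ and $V(t)$ are continuous, bounded and uniformly
positive definite. The constant gain obtained from the algebraic Riccati
equation is the special case of a stationary $P$.

By the \emph{data} we mean $m_I$, $P(0)$, the constants in the assumptions,
the bounds on $C_p$, $Q$ and $V$, and all tuning parameters other than
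$k_1$ and $\gamma$.

\subsection{Error Dynamics and Stability Analysis}
The errors are
\[
\tilde x:=x-\hat x,\quad \tilde R:=R\hat R^\top,\quad
\tilde b:=b_\omega-\hat b,\quad \zeta:=L_\gamma^{-1}\tilde x,\quad
\varsigma:=\big[\,|\tilde R|,\ \|\tilde b\|,\ \|\zeta\|\,\big]^\top .
\]
It is convenient to use $\xi:=\gamma^3\zeta$, for which
$B_2^\top\xi=a_I-B_2^\top\hat x$. From \eqref{eq:plant} and \eqref{eq:obs},
\begin{equation}\label{eq:errR}
\dot{\tilde R}=-[R(\tilde b+k_1\sigma)]_\times\tilde R,\qquad
\dot{\tilde b}=-\mathbf P(\hat b,-k_2\sigma).
\end{equation}
Consequently $\hat Ra_B=\tilde R^\top a_I$ has the derivative
$\tilde R^\top\dot a_I+\hat R[\tilde b+k_1\sigma]_\times a_B$, and its term
in $k_1$ cancels the last term of $\dot{\hat z}$. Since
$L_\gamma^{-1}AL_\gamma=\gamma A$, $CL_\gamma=\gamma C$ and
$\gamma^3L_\gamma^{-1}B_2=B_2$, we obtain
\begin{equation}\label{eq:errx}
\dot\xi=\gamma(A-PS)\xi+B_2f,\qquad
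f:=(I_3-\tilde R^\top)\dot a_I+\hat R(a_B\times\tilde b).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold for the system
\eqref{eq:plant}--\eqref{eq:ric}.
\begin{enumerate}
\item[(i)] For all $k_1>0$ and $\gamma\ge1$, every solution exists on
$[0,\infty)$ and satisfies $\|\varsigma(t)\|\le c(1+\|\zeta(0)\|)$, where
$c$ depends only on the data.
\item[(ii)] For each $\epsilon\in(0,1)$ there is $k_1^*\ge1$, depending
only on $\epsilon$ and the data, with the following property. If
\[
|\tilde R(0)|\le\epsilon,\qquad k_1\ge k_1^*,\qquad
\gamma\ge\gamma^*:=\max\{k_1^3,\|\zeta(0)\|\},
\]
then $\sup_{t\ge0}|\tilde R(t)|<1$ and
\begin{equation}\label{eq:exp}
\|\varsigma(t)\|\le k\exp\Big(-\frac{k_2}{2k_1}(t-T)\Big)\|\varsigma(T)\|
\qquad\text{for all }t\ge T\ge0,
\end{equation}
where $k$ depends only on $\epsilon$, $k_1$, $\gamma$ and the data.
\end{enumerate}
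\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Because $\|\zeta(0)\|\le\|\tilde x(0)\|$, the theorem applies whether one
prescribes the scaled or the physical initial error. The exponent in
$k_1^3$ is chosen for convenience and is not optimized.

The idea of the proof is as follows. When the acceleration estimate is
exact, the Rodrigues vector of $\tilde R$ satisfies $\dot r=-\eta$, where
$\eta=k_1Hr+G(r)R\tilde b$ and $H$ is positive definite. Differentiating
once more gives $\dot\eta=-k_1H\eta+O(\|\eta\|+\|\tilde b\|)$, so $\eta$
soon becomes small compared with $\tilde b$. A small $\eta$ means that
$k_1\sigma\approx-\tilde b$, and then $\|\tilde b\|$ decays at a rate close
to $k_2/k_1$.

\subsection{Observability Analysis}\label{sec:obsv}
The next lemma supplies the Riccati bounds needed for
Theorem~\ref{thm:main}. Its converse part shows that Assumption~\ref{as:4}
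excludes no case in which the bounds used by \citet[Appendix~A]{BTM} are
valid.

\begin{lemma}\label{lem:ric}
Assumption~\ref{as:4} holds if and only if there are $\beta_1,\beta_2>0$
such that the solution of \eqref{eq:ric} satisfies
\begin{equation}\label{eq:Pb}
\beta_1I_9\le P(t)\le\beta_2I_9\qquad
\text{for all }t\ge0\text{ and all }\gamma\ge1 .
\end{equation}
Under Assumption~\ref{as:4}, $\beta_1$ and $\beta_2$ can be chosen to
depend only on the data.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ric}.
\end{proof}

\subsubsection{Full Position and Range Measurements}
Full position measurements, and differences of squared ranges to fixed
anchors, give a constant $C_p$. In this case Assumption~\ref{as:4} and
uniform observability both reduce to $\mathrm{rank}\,C_p=3$, so the
hypotheses of Theorem~\ref{thm:main} are exactly the original ones.

\subsubsection{Bearing Measurements}
Fixed cameras at the points $p_i$ give $C_p^\top C_p=\sum_i\Pi(n_i)$, where
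$n_i=(p-p_i)/\|p-p_i\|$. An altimeter adds the term $e_3e_3^\top$. Suppose
that $0<\|p-p_i\|\le D$ at all times. Every unit vector $u$ then satisfies
\[
\|u\times(p_i-p_j)\|\le D\big(\|u\times n_i\|+\|u\times n_j\|\big)
\le2D\|C_pu\| ,
\]
and, with an altimeter, also $|e_3^\top u|\le\|C_pu\|$. By compactness of
the sphere, Assumption~\ref{as:4} holds for three non-collinear cameras,
and for two cameras at different heights together with an altimeter. A
single bearing on its own gives rank two and is not covered.

\section{Counterexamples}\label{sec:counter}
The printed theorem assumes only Assumptions \ref{as:1}--\ref{as:3} and
uniform observability. For each $\epsilon\in(\frac12,1)$ and each initial
condition with $|\tilde R(0)|\le\epsilon$, it asserts that there are
$k_1^*$ and $\gamma^*$ such that $\varsigma$ converges exponentially to
zero whenever $k_1\ge k_1^*$ and $\gamma\ge\gamma^*$. Each of the following
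propositions contradicts this assertion.

\begin{proposition}\label{prop:obs}
Each of the following occurs for some trajectory satisfying Assumptions
\ref{as:1}--\ref{as:3} and some smooth periodic $C_p$ with $(A,C(\cdot))$
uniformly observable.
\begin{enumerate}
\item[(a)] For every tuning, the solution with $\zeta(0)=0$,
$\tilde R(0)=I_3$ and $\hat b(0)=0$ has $\|\tilde b(t)\|\equiv1$.
\item[(b)] The output comes from one fixed camera, and there is an initial
observer state from which $|\tilde R(t)|\equiv1/\sqrt2$ for every tuning.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

In both cases a second trajectory explains all the measurements, and the
observer follows it. We do not claim that convergence fails whenever
Assumption~\ref{as:4} does.

\begin{proposition}\label{prop:order}
There are data and a trajectory satisfying Assumptions
\ref{as:1}--\ref{as:4} with $C_p=I_3$, and fixed initial errors $\zeta(0)$,
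$\tilde b(0)$ and $\tilde R(0)$ with $|\tilde R(0)|<1$, such that every
quadrant $\{k_1\ge k_1^*,\ \gamma\ge\gamma^*\}$ contains a pair of gains
for which $|\tilde R(t)|\ge1/\sqrt2$ for all $t\ge1$. The same holds with
$\tilde x(0)$ fixed in place of $\zeta(0)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Measuring the attitude error from its quasi-steady value, in Rodrigues
coordinates, reduces the convergence analysis of this observer to three
scalar inequalities. The result holds under the original assumptions on the
motion, for an output matrix of uniformly full column rank, and with the
translational gain chosen after the attitude gain. Uniform observability
cannot replace the rank condition, and the two gains cannot be enlarged
independently. A guarantee for outputs that are only persistently exciting
would need a further hypothesis that rules out indistinguishable
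trajectories.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The letter $c$ denotes a positive constant that may change at each
occurrence. It depends only on the data and, from Step~2 on, on $\epsilon$.
It never depends on $t$, $k_1$, $\gamma$ or the initial errors. The
projection gives $\|\tilde b\|\le c_b:=2c_5+\epsilon_b$, so that
\begin{equation}\label{eq:f}
\|f\|\le2c_3|\tilde R|+c_2\|\tilde b\|\le c .
\end{equation}

\paragraph{Step 1: The translational error.}
By \eqref{eq:ric}, the matrix $X:=P^{-1}$ satisfies
\begin{equation}\label{eq:X}
\gamma^{-1}\dot X=-XA-A^\top X+S-XVX .
\end{equation}
Let $s:=\|X^{1/2}\xi\|$. By Lemma~\ref{lem:ric},
$\|\xi\|/c\le s\le c\|\xi\|$, and $XVX\ge2\alpha X$ for some $\alpha>0$
depending only on the data. Equations \eqref{eq:errx} and \eqref{eq:X} give
$s\dot s=-\frac\gamma2\xi^\top(S+XVX)\xi+\xi^\top XB_2f$. Hence
\begin{equation}\label{eq:s}
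\dot s\le-\alpha\gamma s+c\|f\|,\qquad\text{and so}\qquad
s(t)\le c\gamma^3\|\zeta(0)\|e^{-\alpha\gamma t}+c/\gamma .
\end{equation}
As $|\tilde R|\le1$ and $\|\tilde b\|\le c_b$, this proves (i). From now
on, let $|\tilde R(0)|\le\epsilon$, $k_1\ge1$ and $\gamma\ge\gamma^*$.

\paragraph{Step 2: The Rodrigues vector stays bounded.}
Split the innovation as
\[
\sigma=R^\top\big(\rho_1m_I\times\tilde Rm_I+\rho_2a_I\times\tilde Ra_I\big)+d,
\qquad
d:=\rho_2\,a_B\times\hat R^\top\big(\sat_{\hat c_2}(B_2^\top\hat x)-a_I\big).
\]
By \eqref{eq:sat}, $\|d\|\le c\min\{1,s\}$. For $t\ge k_1^{-2}$ we have
$\gamma t\ge\gamma^{1/3}$, and \eqref{eq:s} gives
$s\le c\gamma^4e^{-\alpha\gamma^{1/3}}+c/\gamma\le c/\gamma$. Therefore
\begin{equation}\label{eq:d}
k_1\|d\|\le ck_1\ \text{ on }[0,k_1^{-2}],\qquad
k_1\|d\|\le c\ \text{ afterwards}.
\end{equation}

Let $H:=-\rho_1[m_I]_\times^2-\rho_2[a_I]_\times^2$. The form
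$u^\top Hu=\rho_1\|m_I\times u\|^2+\rho_2\|a_I\times u\|^2$ is positive
definite for each $a_I$ in the compact set allowed by Assumptions
\ref{as:1} and \ref{as:2}. Thus $H\ge hI_3$ for some $h>0$ depending only
on the data. Also $\|H\|+\|\dot H\|\le c$.

Let $r$ be the Rodrigues vector of $\tilde R$, so that
$\|r(0)\|\le r_\epsilon:=\epsilon/\sqrt{1-\epsilon^2}$. Consider the
maximal interval $[0,t^*)$ on which $r$ is defined and
$\|r\|<r_\epsilon+1$. On this interval $\Gamma:=G(r)R$ satisfies
$\|\Gamma\|\le c$ and $\|\Gamma^{-1}\|\le2$. Lemma~\ref{lem:rod},
\eqref{eq:kin} and \eqref{eq:errR} give
\begin{equation}\label{eq:r}
\sigma=\Gamma^{-1}Hr+d,\qquad \dot r=-k_1Hr-\Gamma(\tilde b+k_1d).
\end{equation}
Hence $\frac{d}{dt}\|r\|\le-hk_1\|r\|+c(1+k_1\|d\|)$, and by \eqref{eq:d},
\[
\|r(t)\|\le r_\epsilon+ck_1\cdot k_1^{-2}+\frac{c}{hk_1}
\le r_\epsilon+\frac12
\]
once $k_1$ is large enough. It follows that $t^*=\infty$ and
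$\sup_{t\ge0}|\tilde R(t)|<1$.

\paragraph{Step 3: Three scalar inequalities.}
Define
\[
\eta:=k_1Hr+\Gamma\tilde b,\qquad N:=\|\eta\|+\|\tilde b\| .
\]
This definition and \eqref{eq:r} give
\begin{equation}\label{eq:eta}
k_1\|r\|\le cN,\qquad \dot r=-\eta-k_1\Gamma d,\qquad
k_1\sigma=-\tilde b+\Gamma^{-1}\eta+k_1d .
\end{equation}
By \eqref{eq:proj} and \eqref{eq:errR},
$\tilde b^\top\dot{\tilde b}\le k_2\tilde b^\top\sigma$. Substituting the
last relation in \eqref{eq:eta} yields
\begin{equation}\label{eq:I1}
\frac{d}{dt}\|\tilde b\|\le-\frac{k_2}{k_1}\|\tilde b\|
+\frac{c}{k_1}\|\eta\|+cs .
\end{equation}
Next,
\[
\dot\eta=-k_1H\eta-k_1^2H\Gamma d+k_1\dot Hr+\dot\Gamma\tilde b
+\Gamma\dot{\tilde b}.
\]
Since $r$, $\omega$ and $\tilde b$ are bounded, \eqref{eq:proj},
\eqref{eq:r} and \eqref{eq:eta} bound the last four terms as follows:
\begin{align*}
\|k_1^2H\Gamma d\|&\le ck_1^2s, &
\|\dot\Gamma\tilde b\|&\le c(1+\|\dot r\|)\|\tilde b\|\le c(N+k_1s),\\
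\|k_1\dot Hr\|&\le cN, &
\|\Gamma\dot{\tilde b}\|&\le c\|\sigma\|\le c(N+s).
\end{align*}
Therefore
\begin{equation}\label{eq:I2}
\frac{d}{dt}\|\eta\|\le-hk_1\|\eta\|+cN+ck_1^2s .
\end{equation}
Finally, $|\tilde R|\le\|r\|\le cN$, so \eqref{eq:f} and \eqref{eq:s} give
\begin{equation}\label{eq:I3}
\dot s\le-\alpha\gamma s+cN .
\end{equation}

Let $W:=k_1^{3/2}\|\tilde b\|+\|\eta\|+s$. Adding \eqref{eq:I1},
\eqref{eq:I2} and \eqref{eq:I3} with these weights gives
\[
\dot W\le-\big(k_2\sqrt{k_1}-c\big)\|\tilde b\|
-\big(hk_1-c\sqrt{k_1}\big)\|\eta\|-\big(\alpha\gamma-ck_1^2\big)s .
\]
Since $\gamma\ge k_1^3$, the right-hand side is at most
$-\frac{k_2}{2k_1}W$ once $k_1$ is large enough. Choose $k_1^*$ to meet
this requirement and that of Step~2. We have
$|\tilde R|\le\|r\|\le c|\tilde R|$, $\|r\|\le cN$ and
$\|\eta\|\le c(k_1\|r\|+\|\tilde b\|)$, and $s$ is comparable with
$\gamma^3\|\zeta\|$. For fixed gains, $W$ is therefore bounded above and
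below by positive multiples of $\|\varsigma\|$, and \eqref{eq:exp}
follows. \qed

\section{Proof of Lemma \ref{lem:ric}}\label{app:ric}
A prime denotes $\gamma^{-1}d/dt$. Fix $\nu>0$ such that the eigenvalues of
$Q$ and $V$ lie in $[\nu,1/\nu]$ and $S\le I_9/\nu$.

Suppose that Assumption~\ref{as:4} holds, and decrease $\nu$ so that
$S\ge\nu E^\top E$. We work on the maximal interval on which $P$ exists and
is positive definite. With $K_0:=[3I_3\ \ 3I_3\ \ I_3]^\top$, all
eigenvalues of $F:=A-K_0E$ equal $-1$. Expanding
$(\nu PE^\top-K_0)(\nu PE^\top-K_0)^\top\ge0$ shows that
\[
P'\le FP+PF^\top+M,\qquad M:=(I_9+K_0K_0^\top)/\nu .
\]
Variation of constants then gives
\[
P(t)\le e^{\gamma tF}P(0)e^{\gamma tF^\top}
+\int_0^\infty e^{\tau F}Me^{\tau F^\top}d\tau\le\beta_2I_9 .
\]
For the lower bound, take the trace of \eqref{eq:X}. Since $\|A\|=1$ and
$\tr(X^2)\ge(\tr X)^2/9$,
\[
(\tr X)'\le2\,\tr X+9/\nu-\nu(\tr X)^2/9 .
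\]
So $\tr X$ never exceeds the larger of $\tr X(0)$ and the positive root of
the right-hand side. Both bounds are independent of $\gamma$, and together
they show that the maximal interval is $[0,\infty)$.

Conversely, suppose that \eqref{eq:Pb} holds, and let $u\in\R^3$ be a unit
vector. Since $AE^\top=0$, equation \eqref{eq:X} gives
\[
(u^\top EXE^\top u)'\le\|C_pu\|^2/\nu-\nu/\beta_2^2 .
\]
Integrate over a fixed interval in $t$ and let $\gamma\to\infty$. The
left-hand side tends to zero because $X$ is bounded. Hence the mean of
$C_p^\top C_p$ over every interval is at least $(\nu/\beta_2)^2I_3$, and
Lebesgue's differentiation theorem gives Assumption~\ref{as:4}. \qed

\section{Proof of Proposition \ref{prop:obs}}\label{app:obs}
Take $R\equiv I_3$ and $m_I=e_3$, and identify the horizontal plane with
$\mathbb C$. Suppose that the horizontal curves $p$ and $\hat p$, the unit
vector $n$ and the angle $\phi$ satisfy
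\begin{equation}\label{eq:twin}
\ddot{\hat p}=e^{i\phi}\ddot p,\qquad p-\hat p\in\R\,n,\qquad
b_\omega=\dot\phi\,e_3\ \text{ is constant}.
\end{equation}
Let $C_p:=\Pi(n)$, and set
\[
\hat z=(\hat p,\dot{\hat p},0),\qquad \hat R=\exp(\phi[e_3]_\times),
\qquad \hat b=0 .
\]
Then $B_2^\top\hat x=\hat Ra_B=\ddot{\hat p}-ge_3$ has norm at most $c_2$,
so the saturation is inactive. Consequently $\sigma=0$ and $y=C\hat x$, and
these functions solve \eqref{eq:obs} for every tuning. Moreover
$\|m_I\times a_I\|=|\ddot p|$. Assumptions \ref{as:1}--\ref{as:3} therefore
hold if $p$ is smooth and periodic and $\ddot p$ never vanishes.

For (a), take $\phi=t$, $n=ie^{3it/2}$ and
\[
p=-3e^{it}+\tfrac94e^{2it},\qquad \hat p=-1-\tfrac34e^{2it}+e^{3it}.
\]
Then $\ddot p=3e^{it}-9e^{2it}\ne0$, $\ddot{\hat p}=e^{it}\ddot p$ and
$p-\hat p=(1-e^{it})^3=8\sin^3(t/2)\,n$, so \eqref{eq:twin} holds. The
triple zero at $t=0$ gives $\tilde x(0)=0$. Also $\tilde R(0)=I_3$ and
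$\tilde b\equiv e_3$.

For (b), take $\phi=-\pi/2$, $\vartheta=\sin t$, $n=e^{i\vartheta}$ and
\[
p=n\cos\vartheta=\tfrac12(n^2+1),\qquad \hat p=n\sin\vartheta=-i(p-1).
\]
Again \eqref{eq:twin} holds, and $|\ddot p|^2=\sin^2t+4\cos^4t>0$. Since
$\cos\vartheta>0$, the vector $n$ is the bearing of the vehicle from a
camera at the origin. Here $|\tilde R|\equiv1/\sqrt2$.

It remains to check uniform observability. In both cases $\Pi(n)$ is
$2\pi$-periodic. The Gramian over $[t,t+6\pi]$ is thus continuous and
periodic in $t$, and it suffices to show that it is nonsingular. A nonzero
null vector would give a nonzero $\R^3$-valued polynomial $q$ of degree at
most two with $\Pi(n(\tau))q(\tau)=0$ on this window. For each
$\tau_0\in[t,t+2\pi]$, the polynomial $\Pi(n(\tau_0))q(\cdot)$ vanishes at
$\tau_0$, $\tau_0+2\pi$ and $\tau_0+4\pi$, and hence identically. As $n$
takes two non-parallel values, $q=0$, which is a contradiction. \qed

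\section{Proof of Proposition \ref{prop:order}}\label{app:order}
Take $R\equiv I_3$, $m_I=e_3$, $a_I\equiv e_1$, $b_\omega=0$, $C_p=Q=I_3$,
$V=P(0)=I_9$ and $\rho_2=1$. Start from $\zeta(0)=B_2e_2$, $\hat b(0)=0$
and $\hat R(0)=\exp(\frac{3\pi}4[e_3]_\times)$.

The blocks of $P$ are multiples of $I_3$, so the linear part of
\eqref{eq:errx} acts separately on each inertial axis. By uniqueness of
solutions, $\hat a:=B_2^\top\hat x$ stays horizontal,
$\tilde b=\tilde b_3e_3$ and $\hat R=\exp(\phi[e_3]_\times)$, where
\begin{equation}\label{eq:phi}
\dot\phi=\tilde b_3+k_1(u_2\cos\phi-u_1\sin\phi),\qquad
u:=\sat_{\hat c_2}(\hat a),\qquad \phi(0)=3\pi/4 .
\end{equation}
The free response of \eqref{eq:errx} involves only the second axis. By the
estimate \eqref{eq:s}, it is at most $c\gamma^3e^{-\alpha\gamma t}$, and
the forced response is at most $c/\gamma$. For large $\gamma$ and every
$k_1$, we thus have $\hat a_1\ge\frac12$ and $\|\hat a\|\le c\gamma^3$ at
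all times, and $\|\hat a\|\le\hat c_2$ for $t\ge1$. Hence $u_1\ge\frac12$
for $t\ge1$, and $u_1\ge\kappa(\gamma)$ for $t\ge0$, where
$\kappa(\gamma)>0$ does not depend on $k_1$.

For $j\in\mathbb Z$, let $J_j:=(2\pi j-\frac\pi2,\,2\pi j+\frac\pi2)$. At
the endpoints $2\pi j\pm\frac\pi2$ we have
$\dot\phi=\tilde b_3\mp k_1u_1$. So $\phi$ cannot leave $J_j$ after time
$1$ if $k_1>2c_b$, and it can never leave $J_j$ if
$k_1>c_b/\kappa(\gamma)$.

Let $\mathcal G$ be the given quadrant. Passing to a smaller quadrant, we
may assume that $k_1>2c_b$ and that $\gamma>1$ is large in the above sense.
Let $\mathcal G_j\subset\mathcal G$ consist of the gains for which
$\phi(t)\in J_j$ for some $t\ge1$. These sets are disjoint, and they are
open in $\mathcal G$ by continuous dependence on parameters.

The set $\mathcal G_0$ is nonempty, because Theorem~\ref{thm:main} provides
gains for which $\phi$ stays in $(-\pi,\pi)$ and tends to zero. To see that
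$\mathcal G_1$ is nonempty, fix $\gamma$ and let $k_1\to\infty$. By
\eqref{eq:errx} and \eqref{eq:s}, $\dot{\hat a}$ is bounded independently
of $k_1$, and $\hat a(0)=e_1-\gamma^3e_2$. On bounded intervals of the time
$\tau=k_1t$, the solution of \eqref{eq:phi} therefore converges to that of
\[
\frac{d\phi}{d\tau}=\|u(0)\|\sin(\phi_*-\phi),\qquad
\phi_*:=2\pi-\arctan\gamma^3\in J_1 .
\]
Since $0<\phi_*-\phi(0)<\pi$, the limiting solution tends to $\phi_*$. For
large $k_1$, the angle $\phi$ thus enters $J_1$ and remains there.

The connected set $\mathcal G$ cannot be a disjoint union of open sets two
of which are nonempty. Some pair of gains in $\mathcal G$ therefore lies in
no $\mathcal G_j$. For this pair,
$|\tilde R(t)|^2=(1-\cos\phi(t))/2\ge\frac12$ for all $t\ge1$. With the
fixed initial error $\tilde x(0)=2B_2e_2$, the same proof applies with $2$
in place of $\gamma^3$. \qed

\end{document}
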